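# Adapting to Non-Convexity in Adversarial Bandit Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms with $\sqrt T$ regret for bandit convex optimization narrow their exploration as they detect curvature, and a small departure from convexity can make this unsafe. We study arbitrary bounded losses chosen by an adaptive adversary on a $d$-dimensional convex body. Let $C$ be the sum over rounds of the uniform distance from the loss to a convex function. We give an algorithm that is not told $C$ and has regret $\tilde O(d^{3/2}\sqrt T+dC)$ with high probability. The first term matches the best known rate for exactly convex losses, and the coefficient of $C$ is optimal up to logarithms. For losses close to Lipschitz convex functions on the ball, a variant attains the optimal dependence on $C$ over its whole range. Adaptation comes from a test on cumulative losses. An adversary can trigger this test falsely, but only by making the regret so negative that the false alarm pays for itself.

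## 1 Introduction

Bandit convex optimization is a standard model for tuning a continuous decision from function values alone (see Lattimore, 2024, for a survey). In each of $T$ rounds, a learner picks a point in a convex body in $\mathbb R^d$ and observes the loss at that point. It competes with the best fixed point in hindsight.

The best algorithms estimate the curvature of the losses and sample from an ever smaller neighborhood of their current guess. Convexity justifies this, because it turns local evidence into a global conclusion. In applications, convexity is usually only an approximation. To see the difficulty, consider the following loss on $[0,1]$:

$$\ell(x)=\tfrac14+\tfrac x2+\varepsilon\cos(x/\varepsilon).$$

It is within $\varepsilon$ of a linear function, yet it has a strict local minimum in every interval of length $2\pi\varepsilon$. A learner whose samples have contracted around one of these sees data consistent with a convex loss minimized there. Wider sampling reveals the slope, but it wastes regret when the loss really is convex. The right width depends on $\varepsilon$, which is unknown.

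Two questions follow. How much regret must be paid for non-convexity? Can a learner pay only that much, without knowing the amount of non-convexity and without giving up the best rate for convex losses? The analogous questions have been answered for linear bandits. To our knowledge they have been open for convex bandits, even with a fixed loss.

We answer both for adversarial losses. Suppose the loss in round $t$ is uniformly within $\varepsilon_t$ of a convex function, and let $C=\sum_t\varepsilon_t$. With no information about the $\varepsilon_t$, our algorithm has regret

$$\tilde O\big(d^{3/2}\sqrt T+dC\big).$$

The factor $d$ cannot be improved beyond logarithms. When the domain is the ball and the convex approximations are Lipschitz, we obtain the cost $\tilde\Theta(\min\{dC,\ d^{1/4}\sqrt{CT},\ T\})$ for every $C$.

The proof has two parts. First, we show that a Newton-type learner tolerates bias in its feedback, and that halving its step size doubles both its tolerance and its regret bound. The slower learner also needs feedback less often. We can therefore run learners at all step sizes together and consult the more cautious ones more rarely.

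Second, we discard the boldest learner whenever our cumulative loss falls too far behind that of some learner. With adversarial losses this need not indicate non-convexity, since a cautious learner may simply have negative regret. We show that in this event our own regret is negative by enough to cover the next epoch.

### 1.1 Related work

**Convex bandits.** The problem goes back to Kleinberg (2004) and Flaxman et al. (2005). Bubeck et al. (2017) obtained $\mathrm{poly}(d)\sqrt T$ adversarial regret in polynomial time. Lattimore and György (2023) introduced a Gaussian Newton method for stochastic losses, and Fokkema et al. (2024) extended it to constraints and adversarial losses. The best adversarial bound we know of is $\tilde O(d^{3/2}\sqrt T)$, due to Bakhtiari et al. (2026). Rajaraman and Han (2026) prove a lower bound of order $d^{4/3}\sqrt T$, up to logarithms. All of these results assume exact convexity.

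Our base learner belongs to this Newton family, and the case $C=0$ of our theorem is not new. An inequality of the same form as Lemma 1 appears in Bakhtiari et al. (2026). Restarting when the regret is certified to be negative goes back to Hazan and Li (2016) and Bubeck et al. (2017). We need guarantees under biased and importance-weighted feedback, so we give a complete analysis.

**Approximately convex optimization.** Belloni et al. (2015) minimize a fixed function that is $\varepsilon$-close to convex, up to error $O(d\varepsilon)$. Risteski and Li (2016) show that $\min\{d\varepsilon,d^{1/4}\sqrt\varepsilon\}$ is the right order for Lipschitz functions and polynomially many queries, up to logarithms. These guarantees are offline. With noisy feedback, committing to the output of such a method gives regret of order $T^{2/3}$, and it gives no guarantee when the losses change. Our lower bound is a regret version of the hidden-cone argument of Risteski and Li. Our contribution is to attain it online and adaptively.

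**Unknown misspecification.** For linear bandits, misspecification costs $\varepsilon\sqrt d\,T$ (Lattimore et al., 2020). Foster et al. (2020) and Liu et al. (2023) adapt to unknown $\varepsilon$, in expectation, using master algorithms in the style of Agarwal et al. (2017).

In stochastic environments, tests can replace the master. Krishnamurthy et al. (2021) monitor cumulative reward against a confidence bound in contextual bandits. Lykouris et al. (2018) and Wei et al. (2022) run increasingly robust learners with geometrically decreasing probabilities. We use both devices. Their analyses rely on a fixed optimal value that no learner can beat, and adversarial losses provide no such value. Pacchiano et al. (2022) handle a related difficulty by requiring larger learners to compete with the actions of smaller ones. Lemma 5 needs no such link between the learners.

## 2 Theory

**Basic notation.** We write $|x|$ for the Euclidean norm, $\mathbb B$ for the unit ball, and $|x|_A^2=x^\top Ax$. The action set is a convex body $K$ with $r\mathbb B\subseteq K\subseteq\mathbb B$. By John's theorem, an affine change of coordinates gives $r\ge1/d$. The horizon $T\ge2$ is known.

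In round $t$, the adversary picks a measurable loss $\ell_t:K\to[0,1]$. It may use everything that happened in earlier rounds, but not the learner's current randomness. The learner plays $x_t\in K$ and observes $Y_t\in[0,1]$, whose conditional mean given all preceding randomness is $\ell_t(x_t)$. The regret is

$$\mathrm{Reg}_T=\sum_{t=1}^T\ell_t(x_t)-\inf_{x\in K}\sum_{t=1}^T\ell_t(x).$$

**Misspecification.** Let $f_t:K\to\mathbb R$ be any convex function determined together with $\ell_t$, and put

$$\varepsilon_t=\sup_{x\in K}|\ell_t(x)-f_t(x)|,\qquad C=\sum_{t=1}^T\varepsilon_t .$$

The constant $1/2$ is convex, so we may assume $\varepsilon_t\le1/2$. The learner knows none of these quantities, and $C$ may be random.

### 2.1 Base learners

Fix $\delta\in(0,1)$ and set

$$U=\frac{4T}r,\quad n=U^{46},\quad L=\log\frac{n^6}\delta,\quad \lambda=\frac{10^{-6}}{dL^2},\quad \Delta=\frac{50dL}\lambda,\quad R=10\sqrt\Delta .$$

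Thus $L$ is logarithmic and $\Delta=5\cdot10^7d^2L^3$. Our upper bounds are trivial if $R>T$, so we assume $R\le T$. In particular, $d\le T$.

**The Newton routine.** The routine stores two quadratics, initially $Q(y)=|y|^2/2$ and $D(y)=|y|^2$. Let $\mu$ be the minimizer of $Q$ and $P$ its Hessian. In one *step*, it draws $Z\sim N(0,I)$, outputs $X=\mu+P^{-1/2}Z$, and receives a number $h$. It then updates

$$\hat g=hP^{1/2}Z,\qquad \hat H=hP^{1/2}(ZZ^\top-I)P^{1/2},$$

$$Q(y)\leftarrow Q(y)+\langle\hat g,y-\mu\rangle+\tfrac\lambda2|y-\mu|^2_{\hat H},\qquad D(y)\leftarrow D(y)+\lambda|y-\mu|^2_{\hat H},\tag{1}$$

and recomputes $P$ and $\mu$. It resets $Q$ and $D$ to their initial values unless $P\succeq I/2$, $|\mu|\le3R$ and $D(\mu)\le R^2$.

**Learner $j$.** For $j\ge0$, define a step size and a regret budget by

$$\eta_j=2^{-j-1}\sqrt{d/T},\qquad B_j=5\Delta/\eta_j=2^j\cdot10\Delta\sqrt{T/d}.$$

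Let $K'=(1-1/T)K$. Learner $j$ has its own copy of the routine and acts as follows in each round.

1. *Centering.* While $\mathbb E\,\mathrm{dist}(\mu+P^{-1/2}Z,K')>U^{-8}$, it takes a step with $h=U^{-35}\min\{\mathrm{dist}(X,K'),U^{12}\}$. These steps do not query the environment. At most $U^{45}$ of them are allowed over the learner's life.
2. *Proposal.* It starts one more step and proposes the Euclidean projection of $X$ onto $K'$. The proposal is played with a fixed probability $p_j$, independently of $X$. The step is completed with $h=\eta_jY_t/p_j$ if the proposal is played, and with $h=0$ otherwise.

Let $m_{t,j}$ be the conditional expected loss of the proposal. We say that learner $j$ is *valid* if, for every initial segment $I$ of its rounds and every $x\in K$,

$$\sum_{t\in I}\big(m_{t,j}-\ell_t(x)\big)\le B_j.\tag{2}$$

**Proposition 1.** *Suppose $p_j\ge2^{-j-1}$. Outside an event of probability $5\delta/n^2$, learner $j$ is valid whenever $B_j\ge10\Delta(C+1)/d$.*

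### 2.2 Algorithm

Let $M=\lceil\log_2T\rceil$ and $\kappa=12(M+1)$. The algorithm runs in epochs until $T$ rounds have been played.

> **Algorithm 1 (Guarded-Newton).** For epochs $k=0,1,\dots,M$:
>
> 1. Start fresh copies of learners $k,\dots,M$, with probabilities $p_j\propto2^{-j}$ summing to one. Set $S=0$ and $S_j=0$ for each $j$.
> 2. In each round, draw $J_t\sim p$, play the proposal of learner $J_t$, and observe $Y_t$. Update the learners. Add $Y_t$ to $S$ and add $Y_t/p_{J_t}$ to $S_{J_t}$.
> 3. If $S-S_j>\kappa B_j$ for some active $j$, raise an *alarm* and end the epoch.

In every epoch $p_j\ge2^{-j-1}$. In epoch $M$ we have $S=S_M$, so no alarm occurs.

Given projections onto $K$, the number of arithmetic operations is polynomial in $T$, $1/r$ and $\log(1/\delta)$. The centering test can be done by sampling, because the proof tolerates an additive error of $U^{-8}/2$ in it. The polynomial has large degree, and we have not tried to reduce it.

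### 2.3 Understanding Guarded-Newton

The Newton routine has regret $O(\Delta)=\tilde O(d^2)$ as long as its feedback has total second moment at most $d$ and total bias at most $d$. For learner $j$, these conditions read

$$T\eta_j^2/p_j\lesssim d\qquad\text{and}\qquad\eta_jC\lesssim d.$$

The second condition holds once $\eta_j\approx d/C$, and then the regret $\Delta/\eta_j$ is $\tilde O(dC)$. The first holds even with $p_j\approx2^{-j}$.

Fix a comparator $x$. Let $G$ and $G_j$ be $S$ and $S_j$ minus the loss of $x$ in the current epoch. Then $G=\sum_jp_jG_j$, and all the products $p_jB_j$ are equal and of order $B_k$. Let $j^*$ be the first index from which all learners are valid.

Before epoch $j^*$, the test keeps $G$ within about $\kappa B_{j^*}$ of $G_{j^*}$, however badly the invalid learners behave.

From epoch $j^*$ on, each term $p_jG_j$ is at most $O(B_k)$, so $G\le O(MB_k)$. An alarm is now a false one, and it doubles this bound for the next epoch. But the alarm also shows that one term $p_jG_j$ is at most about $-\kappa B_k/2$. That term outweighs all the others, with enough left over to cover the next epoch.

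### 2.4 Main result

**Theorem 1.** *There is a universal constant $c$ such that, against every adaptive adversary, Guarded-Newton satisfies with probability at least $1-\delta$*

$$\mathrm{Reg}_T\le c\,\big(d^{3/2}\sqrt T+dC\big)\log^5\frac{2T}{r\delta}.$$

Taking $C\le\varepsilon T$ and $C\le N/2$ gives two special cases.

**Corollary 1.** *If every loss is within $\varepsilon$ of a convex function, the regret is $\tilde O(d^{3/2}\sqrt T+d\varepsilon T)$. If all but $N$ losses are convex and the rest are arbitrary, the regret is $\tilde O(d^{3/2}\sqrt T+dN)$. Neither $\varepsilon$ nor $N$ needs to be known.*

### 2.5 Lower bound

The following bound holds even if the loss is fixed, the feedback is noiseless and $C$ is known.

**Theorem 2.** *Let $K=\mathbb B$, $d\ge32\log(4T)$ and $0\le C\le T/2$. For every algorithm there is a loss $\ell:K\to[0,1]$, within $C/T$ of a $1$-Lipschitz convex function, on which*

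$$\mathbb E\,\mathrm{Reg}_T\ge\frac18\min\Big\{\frac{dC}{2\log(4T)},\ \Big(\frac{2d}{\log(4T)}\Big)^{1/4}\sqrt{CT},\ \frac T2\Big\}.$$

For $C\le Td^{-3/2}$, the first term attains the minimum. Taking $C=Td^{-3/2}$ and $T$ a large power of $d$ shows that any guarantee of the form $\tilde O(\mathrm{poly}(d)\sqrt T)+\alpha C$ must have $\alpha=\tilde\Omega(d)$.

### 2.6 Improving Guarded-Newton on the ball

For larger $C$, Theorem 2 leaves room for improvement. On the ball we can close this gap by replacing every learner with $B_j\ge T/\sqrt d$ by the gradient method of Flaxman et al. (2005), as specified in Appendix B.6. The test is unchanged.

**Theorem 3.** *Let $K=\mathbb B$ and suppose every $f_t$ is $1$-Lipschitz. Without knowing $C$, the modified algorithm satisfies with probability at least $1-\delta$*

$$\mathrm{Reg}_T\le c\,\Big(d^{3/2}\sqrt T+\min\{dC,\ d^{1/4}\sqrt{CT}\}\Big)\log^5\frac{2T}\delta .$$

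Regret never exceeds $T$, so this matches Theorem 2 for every $C$, up to logarithms and the term present when $C=0$.

## 3 Discussion

Up to logarithms, robustness to an unknown amount of non-convexity costs nothing relative to the best known rate for convex losses. The price of the non-convexity itself is the same as for offline optimization of a fixed function with a known error level.

We have not shown that the term $d^{3/2}\sqrt T$ is optimal. For general bodies and non-Lipschitz losses, we also leave open the exact dependence on $C$ when $C>Td^{-3/2}$.

## A Outline

Appendix B proves Proposition 1 and Theorems 1 and 3. Appendix C proves Theorem 2.

### A.1 Preliminaries

Let $\phi:\mathbb R^d\to\mathbb R$ be convex and $\Lambda$-Lipschitz, and let $X=\mu+P^{-1/2}Z$. Define

$$g=\mathbb E[\phi(X)P^{1/2}Z],\qquad H=\mathbb E[\phi(X)P^{1/2}(ZZ^\top-I)P^{1/2}].\tag{3}$$

These are the gradient and Hessian at $\mu$ of the convex function $x\mapsto\mathbb E\phi(x+P^{-1/2}Z)$, so $H\succeq0$. Gaussian integration by parts gives $g=\mathbb E\nabla\phi(X)$ and $H=\mathbb E[\nabla\phi(X)Z^\top]P^{1/2}$. Hence

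$$\|H\|\le\Lambda\|P\|^{1/2},\qquad\operatorname{tr}(P^{-1}H)=\mathbb E\langle\nabla\phi(X),X-\mu\rangle.\tag{4}$$

**Lemma 1.** *If $|b|_P\le(2L)^{-1/2}$, then for every $y\in\mathbb R^d$,*

$$\mathbb E\phi(X)-\phi(y)\le2\operatorname{tr}(P^{-1}H)-\langle g+Hb,y-\mu\rangle+\Lambda|y-\mu|e^{-L}.$$

*Proof.* Put $W=\phi(\mu)-\phi(X)+\langle\nabla\phi(X),X-\mu\rangle$. Convexity gives $W\ge0$ and

$$\phi(y)\ge\phi(\mu)-W+\langle\nabla\phi(X),y-\mu\rangle.$$

Let $\psi_0=1+\langle P^{1/2}b,Z\rangle$, and let $\psi$ be $\psi_0$ clipped to $[0,2]$. By symmetry, $\mathbb E\psi=1$. Also $\mathbb E[\psi_0\nabla\phi(X)]=g+Hb$. With $\xi$ standard normal,

$$\mathbb E|\psi-\psi_0|\le\mathbb E\big[|\xi|\mathbf 1\{|\xi|\ge\sqrt{2L}\}\big]\le e^{-L}.$$

Multiplying the lower bound on $\phi(y)$ by $\psi$ and taking expectations gives

$$\phi(y)\ge\phi(\mu)-2\mathbb EW+\langle g+Hb,y-\mu\rangle-\Lambda|y-\mu|e^{-L}.$$

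By (4), $\phi(\mu)-2\mathbb EW=2\mathbb E\phi(X)-\phi(\mu)-2\operatorname{tr}(P^{-1}H)$. Jensen's inequality $\phi(\mu)\le\mathbb E\phi(X)$ finishes the proof. ∎

## B Proof for upper bounds

Sections B.1 and B.2 concern one copy of the Newton routine. We write $\mathbb E_s$ for expectation given everything before $Z_s$ is drawn.

**Assumption 1.** Before step $s$, a convex $n$-Lipschitz function $\phi_s$ and numbers $v_s,\beta_s\ge0$ are determined, such that

$$|h_s|\le1,\qquad\mathbb E_s[h_s^2\mid Z_s]\le v_s,\qquad\mathbb E_s\big(\mathbb E_s[h_s\mid Z_s]-\phi_s(X_s)\big)^2\le\beta_s^2.$$

Call step $t$ *admissible* if $t\le n$, $\sum_{s\le t}v_s\le d$ and $\sum_{s\le t}\beta_s\le d$. Let $g_s,H_s$ be given by (3), for $\phi_s$ and the state used in step $s$.

### B.1 High probability events

Let $\mathcal N$ be the set of points in $3R\mathbb B$ of the cubic lattice with spacing $R/(10\sqrt d\,n^2)$. Then $|\mathcal N|\le(60\sqrt d\,n^2+1)^d\le n^{4d}$.

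Fix $y$, and put $u=P^{1/2}(y-\mu)$ for the state used in step $s$. The increments of $Q(y)$ and $D(y)$ in (1) have the form $h_sq_s(Z_s)$, where respectively

$$q_s(z)=\langle z,u\rangle+\tfrac\lambda2\big(\langle z,u\rangle^2-|u|^2\big)\qquad\text{or}\qquad q_s(z)=\lambda\big(\langle z,u\rangle^2-|u|^2\big).$$

Replacing $\hat g_s,\hat H_s$ by $g_s,H_s$ turns the increment into $\mathbb E_s[\phi_s(X_s)q_s(Z_s)]$. Define

$$e_s(y)=\mathbf 1\{\lambda|u|\le1\}\big(h_sq_s(Z_s)-\mathbb E_s[\phi_s(X_s)q_s(Z_s)]\big).$$

Let $\mathcal W$ be the event that, for all admissible $t$, all $y\in\mathcal N$ and both choices of $q$,

$$\Big|\sum_{s\le t}e_s(y)\Big|\le\frac{11dL}\lambda\qquad\text{and}\qquad\sum_{s\le t}h_s^2|Z_s|^2\le\frac\Delta2.\tag{5}$$

**Lemma 2.** *Under Assumption 1, $\mathbb P(\mathcal W)\ge1-5\delta/n^2$.*

*Proof.* When $\lambda|u|\le1$, we have $|\lambda q_s(Z_s)|\le1+\xi^2$, where $\xi$ is the standard normal component of $Z_s$ along $u$. Put $V_s=\mathbf 1\{\lambda|u|\le1\}\lambda h_sq_s(Z_s)$. We use $e^x\le1+x+x^2e^{|x|}/2$ and

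$$\mathbb E\big[(1+\xi^2)^2e^{(1+\xi^2)/4}\big]=17\sqrt2\,e^{1/4}<32.$$

For $\theta=\pm1/4$, these give $\mathbb E_se^{\theta V_s}\le\exp(\theta\,\mathbb E_sV_s+v_s)$. By Ville's maximal inequality, with probability at least $1-2e^{-dL}$, every admissible $t$ has

$$\Big|\sum_{s\le t}(V_s-\mathbb E_sV_s)\Big|\le4(d+dL)\le8dL.$$

By Cauchy–Schwarz and $\mathbb E(1+\xi^2)^2=6$, the term $\lambda e_s(y)$ differs from $V_s-\mathbb E_sV_s$ by at most $\sqrt6\,\beta_s$. These differences sum to at most $3d$, which proves the first bound for a fixed $y$ and $q$.

For the second bound, $e^{h^2x}\le1+h^2(e^x-1)$ when $|h|\le1$. Also $\mathbb Ee^{|Z|^2/(4d)}\le\mathbb Ee^{\xi^2/4}=\sqrt2$ by convexity. Therefore $\mathbb E_s\exp(h_s^2|Z_s|^2/(4d))\le e^{v_s}$. With probability at least $1-e^{-dL}$, Ville's inequality bounds the sum by $4d(d+dL)\le\Delta/2$.

The total failure probability is at most $(4n^{4d}+1)e^{-dL}\le5\delta/n^2$. ∎

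### B.2 The Newton routine with biased feedback

A *run* consists of the steps from an initialization up to the next reset. Fix a run and renumber its steps $1,2,\dots$. Let $Q_t,D_t,\mu_t,P_t$ be the values after update $t$ and before any reset. Thus step $t$ uses $\mu_{t-1}$ and $P_{t-1}$.

Define $\bar Q_t,\bar D_t$ by the updates (1), with the same centers $\mu_{s-1}$ but with $g_s,H_s$ in place of $\hat g_s,\hat H_s$. The Hessian of $\bar Q_t$ is $\bar P_t=I+\lambda\sum_{s\le t}H_s$. Let $w_t$ be the minimizer of $\bar Q_t$.

Since $H_s\succeq0$, both $\bar P_t$ and $\bar D_t$ are nondecreasing in $t$, and $\bar D_t(y)\ge|y|^2$. Moreover, $\bar D_t^{1/2}$ is the Euclidean norm of an affine map whose linear part induces the norm $|\cdot|_{\bar P_t}$. Hence

$$\big|\bar D_t(y)^{1/2}-\bar D_t(y')^{1/2}\big|\le|y-y'|_{\bar P_t}\le\bar D_t(y)^{1/2}+\bar D_t(y')^{1/2}.\tag{6}$$

Our parameters satisfy $8\lambda R\le(2L)^{-1/2}$.

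**Lemma 3.** *On $\mathcal W$, every admissible step $t$ of the run satisfies the following.*

*(a) $\bar P_t/2\preceq P_t\preceq2\bar P_t$ and $\|\bar P_t\|\le n^4$.*

*(b) $\bar Q_t(w_t)\ge-2\Delta$, and $|w_t-\mu_s|_{P_s}\le8R$ for all $s<t$.*

*(c) If there is no reset after step $t$, then $\bar D_t(\mu_t)\le4R^2$. If there is a reset, then $\bar D_t(w_t)\ge16\Delta$.*

*Proof.* We use induction on $t$. Assume that (a) and $\bar D_s(\mu_s)\le4R^2$ hold for all $s<t$, as they do for $s=0$. By (4), $\|\bar P_s\|^{1/2}\le\|\bar P_{s-1}\|^{1/2}+\lambda n$ for $s\le t$. So $\|\bar P_t\|^{1/2}\le1+\lambda n^2\le n^2$.

*Step 1: uniform accuracy on an ellipsoid.* Let $E=\{y:|y-\mu_{t-1}|_{\bar P_t}\le R\}$. Since $\bar D_t(\mu_{t-1})=\bar D_{t-1}(\mu_{t-1})$, (6) gives $\bar D_t^{1/2}\le3R$ on $E$. Thus $E\subseteq3R\mathbb B$. Using (6) at time $s$, we also get

$$|y-\mu_s|_{P_s}\le\sqrt2\,(3R+2R)\le8R\qquad(y\in E,\ s<t).\tag{7}$$

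So for $y\in E$, every indicator in $e_s(y)$ during this run equals one. A sum over the run is a difference of two sums in (5). Hence $Q_t-\bar Q_t$ and $D_t-\bar D_t$ are bounded in absolute value by $22dL/\lambda$ on $E\cap\mathcal N$.

Choose coordinates in which $E$ is the unit ball. Shrinking a point of $E$ by the factor $19/20$ and rounding to the lattice shows that $E\cap\mathcal N$ is a $1/10$-net of $E$. Suppose a quadratic $e_0+\langle b,x\rangle+x^\top Ax$, with $A$ symmetric, has maximum modulus $\sigma$ on the unit ball. Its values at $0$ and $\pm x$ show that $|b|\le\sigma$ and $\|A\|\le2\sigma$. It is therefore $5\sigma$-Lipschitz on the ball, and $\sigma$ is at most twice its maximum modulus on the net. We conclude that

$$|Q_t-\bar Q_t|\le\Delta\quad\text{and}\quad|D_t-\bar D_t|\le\Delta\qquad\text{on }E.\tag{8}$$

For $|x|_{\bar P_t}=R$, second differences at $\mu_{t-1}\pm x$ give $|x^\top(P_t-\bar P_t)x|\le4\Delta=R^2/25$. This proves (a).

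*Step 2: locating $\mu_t$.* For $s\le t$, we have $\nabla Q_s(\mu_{s-1})=\hat g_s$ and $P_s\succeq P_{s-1}/4$. Therefore

$$Q_{s-1}(\mu_{s-1})-Q_s(\mu_s)=\tfrac12|\mu_s-\mu_{s-1}|^2_{P_s}=\tfrac12|\hat g_s|^2_{P_s^{-1}}\le2h_s^2|Z_s|^2.$$

By (5), it follows that

$$\min Q_t\ge-\Delta,\qquad Q_t(\mu_{t-1})\le0,\qquad|\mu_t-\mu_{t-1}|^2_{\bar P_t}\le4\Delta.$$

In particular, $\mu_t\in E$.

*Step 3: locating $w_t$.* By (8), $\bar Q_t\ge-2\Delta$ on $E$ and $\bar Q_t(\mu_{t-1})\le\Delta$. If $w_t$ were outside $E$, then moving from $\mu_{t-1}$ toward $w_t$ as far as the boundary of $E$ would lower $\bar Q_t$ by at least $R^2/2>3\Delta$. This is impossible, so $w_t\in E$, and (b) follows from (7). We also get $\frac12|w_t-\mu_{t-1}|^2_{\bar P_t}\le3\Delta$, and hence $|w_t-\mu_t|_{\bar P_t}\le5\sqrt\Delta$.

*Step 4: the reset rule.* We have shown that $P_t\succeq I/2$ and $|\mu_t|\le3R$. So a reset occurs exactly when $D_t(\mu_t)>R^2$. Without a reset, (8) gives $\bar D_t(\mu_t)\le R^2+\Delta\le4R^2$. With a reset, (8) gives $\bar D_t(\mu_t)\ge99\Delta$, and (6) gives $\bar D_t(w_t)^{1/2}\ge9\sqrt\Delta-5\sqrt\Delta$. This proves (c). ∎

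**Lemma 4.** *On $\mathcal W$, for every admissible $t$ and every $y\in\mathbb B$, the sum over all steps up to $t$ satisfies*

$$\sum_{s\le t}\big(\mathbb E_s\phi_s(X_s)-\phi_s(y)\big)\le4\Delta.$$

*Proof.* Consider one run, numbered as above, and write $w=w_t$. By Lemma 3(b), we may apply Lemma 1 in step $s$ with $b=\lambda(w-\mu_{s-1})$. We sum its three terms separately.

The remainder terms total at most $n^2(1+3R)e^{-L}\le1$.

For the trace terms, Assumption 1 bounds the $L^2$ norm of $\phi_s(X_s)$ by $1+\beta_s\le2d$. By (3) and Cauchy–Schwarz, $H_s\preceq2\sqrt2\,dP_{s-1}$, so $\lambda H_s\preceq\bar P_{s-1}$. Since $x\le2\log(1+x)$ on $[0,1]$,

$$2\sum_s\operatorname{tr}(P_{s-1}^{-1}H_s)\le\frac4\lambda\sum_s\operatorname{tr}(\lambda\bar P_{s-1}^{-1}H_s)\le\frac8\lambda\log\det\bar P_t\le\frac{32d\log n}\lambda\le\Delta.$$

For the linear terms, $\nabla\bar Q_t(w)=0$ means that $\sum_s\big(g_s+\lambda H_s(w-\mu_{s-1})\big)=-w$. Splitting $y-\mu_{s-1}$ as $(y-w)+(w-\mu_{s-1})$ gives

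$$\sum_s\big\langle g_s+\lambda H_s(w-\mu_{s-1}),\,y-\mu_{s-1}\big\rangle=\bar Q_t(w)+\tfrac12\bar D_t(w)-\langle w,y\rangle.$$

Since $\langle w,y\rangle\le|w|^2/4+1\le\bar D_t(w)/4+1$, this is at least $-2\Delta+\bar D_t(w)/4-1$.

The run therefore contributes at most $4\Delta-\bar D_t(w_t)/4$. By Lemma 3(c), each run that ends in a reset contributes at most zero. The last run contributes at most $4\Delta$. ∎

### B.3 Proof of Proposition 1

Write $\eta=\eta_j$, $p=p_j$ and $\Lambda=2T/r$. The values of $f_t$ lie in $[-1/2,3/2]$, and $K'+(r/T)\mathbb B\subseteq K$. So the subgradients of $f_t$ at points of $K'$ have norm at most $\Lambda$. It follows that

$$\tilde f_t(x)=\inf_{y\in K}\big(f_t(y)+\Lambda|x-y|\big)$$

is convex and $\Lambda$-Lipschitz on $\mathbb R^d$, and equals $f_t$ on $K'$.

Let $\chi=\mathrm{dist}(X,K')$. The reset rule ensures $\chi\le3R+\sqrt2|Z|$. So in every state, $\|\chi\|_{L^4}\le3R+2\sqrt d\le U$. We check Assumption 1 for the two kinds of step.

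*Centering steps.* Take $\phi=U^{-35}\mathrm{dist}(\cdot,K')$ and $v=U^{-46}$. Since $(\chi-U^{12})_+\le\chi^2/(4U^{12})$, we may take $\beta=U^{-45}/4$. Over at most $U^{45}$ steps, the $v$'s and the $\beta$'s each total at most $1/2$.

*Proposal steps.* Take $\phi=\eta\tilde f_t$. We have $|h|\le\eta/p\le\sqrt{d/T}\le1$. We may take $v=\eta^2/p\le d/(2T)$ and $\beta=\eta(\varepsilon_t+\Lambda\|\chi\|_{L^2})$. If the centering loop ended through its test, then $\mathbb E\chi\le2U^{-8}$, and Hölder's inequality gives

$$\Lambda\|\chi\|_{L^2}\le\tfrac U2(\mathbb E\chi)^{1/3}\|\chi\|_{L^4}^{2/3}\le1/T.\tag{9}$$

Now assume $\mathcal W$ and $B_j\ge10\Delta(C+1)/d$. The latter is equivalent to $\eta(C+1)\le d/2$. All steps are then admissible, up to and including the centering step that reaches the cap $U^{45}$, if there is one.

We claim that the cap is never reached. Otherwise, apply Lemma 4 at that step with $y=0$. Each centering step contributes at least $U^{-43}/2$, and each proposal step contributes at least $-3$. This gives

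$$U^2/2\le4\Delta+3T\le4T^2\le U^2/4,$$

a contradiction. Hence every step is admissible, and (9) holds in every round.

Finally, fix $x\in K$ and apply Lemma 4 with $y=(1-1/T)x\in K'$. Centering steps contribute nonnegative terms, so

$$\sum_{t\in I}\big(\mathbb E\tilde f_t(X)-f_t(y)\big)\le4\Delta/\eta,$$

where the expectation is over the proposal step of round $t$. By (9), $m_{t,j}\le\mathbb E\tilde f_t(X)+\varepsilon_t+1/T$. By convexity, $f_t(y)\le\ell_t(x)+\varepsilon_t+2/T$. The left side of (2) is therefore at most

$$4\Delta/\eta+2C+3\le5\Delta/\eta=B_j.\qquad∎$$

### B.4 Additional high probability events

There are at most $(M+1)^2$ copies of learners, and each starts at a stopping time. The increments of $S_j$ lie in $[0,2^{j+1}]$ and have conditional means $m_{t,j}$. By the maximal Azuma–Hoeffding inequality, each copy satisfies, with probability at least $1-e^{-L}$ and throughout its epoch,

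$$S_j-\sum_tm_{t,j}\le2^{j+1}\sqrt{TL}\le B_j.\tag{10}$$

Similarly, with probability at least $1-e^{-L}$,

$$\sum_{t=1}^T\big(\ell_t(x_t)-Y_t\big)\le\sqrt{TL}.\tag{11}$$

These events and those of Proposition 1 fail with total probability at most $7(M+1)^2\delta/n^2\le\delta$. The rest of the argument is deterministic.

### B.5 Proof of Theorem 1

Let $j^*$ be the smallest index such that every copy of every learner $j\ge j^*$ is valid. It exists because $B_M\ge T$.

**Lemma 5.** *If (10) and (11) hold, then $\mathrm{Reg}_T\le12(M+1)^2B_{j^*}+\sqrt{TL}$.*

*Proof.* Fix $x\in K$, and consider epoch $k$ with set of rounds $I$. At its end, put

$$G=S-\sum_{t\in I}\ell_t(x),\qquad G_j=S_j-\sum_{t\in I}\ell_t(x).$$

Since $S=\sum_jp_jS_j$, we have $G=\sum_jp_jG_j$. By (2) and (10), $G_j\le2B_j$ for every active $j\ge j^*$.

**Case 1** ($k<j^*$). Learner $j^*$ is active. No alarm occurred before the last round of the epoch, and one round raises $S-S_{j^*}$ by at most $1$. Hence

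$$G\le G_{j^*}+\kappa B_{j^*}+1\le(\kappa+3)B_{j^*}.$$

**Case 2** ($k\ge j^*$). All active learners are valid. The products $p_jB_j$ share a common value $b\in[B_k/2,B_k]$, so

$$G\le2(M+1)b\le2(M+1)B_k.\tag{12}$$

Suppose the epoch ends with an alarm raised by learner $j$. Then $G_j<G-\kappa B_j$, and (12) gives $p_jG_j\le2(M+1)b-\kappa b$. The other terms of $G$ total at most $2Mb$. Since $\kappa=12(M+1)$,

$$G\le-8(M+1)b\le-2(M+1)B_{k+1}.\tag{13}$$

Now add the epochs in Case 2. If there is only one, it is epoch $j^*$, and (12) bounds it by $2(M+1)B_{j^*}$. If there are several, all but the last satisfy (13). The bound (13) for the second-to-last epoch cancels the bound (12) for the last, so their total is at most zero.

At most $M$ epochs fall in Case 1. Therefore

$$\sum_{t=1}^T\big(Y_t-\ell_t(x)\big)\le\big(M(\kappa+3)+2(M+1)\big)B_{j^*}\le12(M+1)^2B_{j^*}.$$

Add (11) and take the supremum over $x$. ∎

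By Proposition 1, every learner with $B_j\ge10\Delta(C+1)/d$ is valid. The budgets double, so

$$B_{j^*}\le B_0+20\Delta(C+1)/d=O\big(L^3(d^{3/2}\sqrt T+dC)\big).$$

Since $M+1=O(L)$ and $L=O(\log(2T/(r\delta)))$, Lemma 5 proves Theorem 1. ∎

### B.6 Proof of Theorem 3

Here $r=1$. For $B_j\ge T/\sqrt d$, set $\sigma=\min\{1,B_j/(8T)\}$ and $\Gamma=16dT/B_0$. Learner $j$ keeps a point $\mu_t\in(1-\sigma)\mathbb B$, starting at $0$. It proposes $\mu_t+\sigma V_t$, with $V_t$ uniform on the unit sphere. It then takes a projected gradient step of size $1/(\Gamma\sqrt T)$, using

$$\hat g_t=\frac{d\,\mathbf 1\{J_t=j\}\,Y_t}{\sigma p_j}\,V_t.$$

We claim that, outside an event of probability $4e^{-L}$, this learner is valid whenever $B_j\ge8d^{1/4}\sqrt{CT}$. Validity is trivial if $B_j\ge T$. Otherwise $\sigma=B_j/(8T)$ and $|\hat g_t|\le\Gamma$, and the condition reads $C\le\sigma^2T/\sqrt d$.

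Let $f_t^\sigma(\mu)$ be the average of $f_t$ over $\mu+\sigma\mathbb B$. This function is convex, and its gradient is $(d/\sigma)\mathbb E[f_t(\mu+\sigma V)V]$ (Flaxman et al., 2005). For every unit vector $e$, $\mathbb E|\langle V,e\rangle|\le d^{-1/2}$. So the conditional mean $\bar g_t$ of $\hat g_t$ satisfies

$$|\bar g_t-\nabla f_t^\sigma(\mu_t)|\le\sqrt d\,\varepsilon_t/\sigma.$$

Let $y=(1-\sigma)x$. By the Lipschitz property and Jensen's inequality, $m_{t,j}\le f_t^\sigma(\mu_t)+\sigma+\varepsilon_t$ and $f_t^\sigma(y)\le\ell_t(x)+2\sigma+\varepsilon_t$. The left side of (2) is therefore at most

$$3\sigma T+2C+\frac{2\sqrt d\,C}\sigma+\sum_{t\in I}\langle\hat g_t,\mu_t-y\rangle+\sum_{t\in I}\langle\bar g_t-\hat g_t,\mu_t\rangle+\Big|\sum_{t\in I}(\bar g_t-\hat g_t)\Big|.$$

The first three terms total at most $7\sigma T$. The fourth is at most $\Gamma\sqrt T$, by the standard bound for projected gradient descent. The last two involve martingales whose increments have norm at most $2\Gamma$. Such a martingale in a Euclidean space stays below $2\Gamma\sqrt{2TL}$ in norm for $T$ steps, with probability at least $1-2e^{-L}$ (Pinelis, 1994, Theorem 3.5). The total is at most

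$$7\sigma T+7\Gamma\sqrt{TL}\le\frac78B_j+\frac T{8\sqrt d}\le B_j,$$

which proves the claim.

Section B.4 and Lemma 5 apply unchanged, so it remains to bound $B_{j^*}$. Put $A=d^{1/4}\sqrt{CT}$.

**Case 1** ($C\le Td^{-3/2}/64$). Here $dC\le A$ and $8A\le T/\sqrt d$. All gradient learners are valid, so $B_{j^*}\le B_0+20\Delta(C+1)/d$ as before.

**Case 2** ($C>Td^{-3/2}/64$). Here $A\le8dC$ and $8A>T/\sqrt d$. Every learner with $B_j\ge8A$ is a valid gradient learner, so $B_{j^*}\le B_0+16A$.

In both cases $B_{j^*}=O\big(L^3(d^{3/2}\sqrt T+\min\{dC,A\})\big)$, and Lemma 5 finishes the proof. ∎

## C Proof for lower bound

Let $\varepsilon=C/T$ and $\tau=\sqrt{2\log(4T)/d}\le1/4$. Take parameters $\rho\in[2\tau,1/2]$ and $a\in[0,1]$, to be chosen below. For a unit vector $w$, define

$$g_w(x)=\max\{\langle v,x\rangle:|v|\le1,\ |\langle v,w\rangle|\le\tau\},$$

$$f_w(x)=\frac12+\frac a2\max\Big\{g_w(x)-\rho,\ -\frac\rho2\langle w,x\rangle\Big\},\qquad\ell_0(x)=\frac12+\frac a2(|x|-\rho)_+.$$

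The function $f_w$ is convex and $1$-Lipschitz, and both $f_w$ and $\ell_0$ map $\mathbb B$ into $[0,1]$. Let $\ell_w$ equal $f_w$ on the cone $\{x:|\langle w,x\rangle|>\tau|x|\}$, and equal $\ell_0$ elsewhere.

Outside the cone, $g_w(x)=|x|$. For such $x$ with $|x|>2\rho$, the first entry of the maximum dominates, so $f_w(x)=\ell_0(x)$. For such $x$ with $|x|\le2\rho$, we have $|f_w(x)-\ell_0(x)|\le\frac a2\cdot\frac\rho2\tau|x|$. Hence

$$\sup_{\mathbb B}|\ell_w-f_w|\le a\rho^2\tau/2.\tag{14}$$

Also $g_w(w)=\tau\le\rho/2$, so $\ell_w(w)=1/2-a\rho/4$.

Draw $w$ uniformly from the sphere, and run the algorithm on $\ell_0$ with noiseless feedback. Its actions are independent of $w$. By the spherical cap bound, each lies in the cone with probability at most $2e^{-d\tau^2/2}=1/(2T)$. So with probability at least $1/2$, none of them does. On this event, the run on $\ell_w$ with the same internal randomness is identical, and every loss incurred is at least $1/2$. Regret against a fixed loss is nonnegative, so some $w$ has

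$$\mathbb E\,\mathrm{Reg}_T\ge a\rho T/8.$$

If $\varepsilon\le2\tau^3$, take $\rho=2\tau$ and $a=\varepsilon/(2\tau^3)$. Otherwise take $a=1$ and $\rho=\min\{\sqrt{2\varepsilon/\tau},1/2\}$. In both cases the right side of (14) is at most $\varepsilon$, and

$$a\rho\ge\min\big\{\varepsilon/\tau^2,\ \sqrt{2\varepsilon/\tau},\ 1/2\big\}.$$

Substituting the values of $\tau$ and $\varepsilon$ proves Theorem 2. ∎
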